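# Optimal and Scalable Security Allocation against Stealthy Injection Attacks: An Elementary Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Anand and Teixeira use a mixed-integer semidefinite program (SDP) to place monitors against energy-bounded stealthy attacks on a strongly connected network with positive self-loop gains. This paper gives a short proof that the program is exact on the infinite horizon, with minima over continuous variables read as infima. One correction is needed: the matrix variables must be symmetric with no sign constraint. A five-node example shows that the printed requirement of positive semidefiniteness can select the wrong monitors. The proof consists of one finite-dimensional separating hyperplane and one explicit attack. It uses neither the S-procedure nor the Kalman–Yakubovich–Popov (KYP) lemma. Their second theorem, that positive diagonal matrices suffice under a robustness condition, needs no sign correction. We prove it under a weaker condition by writing down the solution.

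## I. Introduction

Power, water and transport networks are controlled over communication links into which an adversary may inject false data. An operator with few sensors must decide where they best limit the damage from attacks that raise no alarm. Nguyen, Anand and Teixeira [1] give two main results on this question. Their Theorem 1 reduces the allocation to a mixed-integer SDP. Their Theorem 2 shows that the matrix variable can be taken diagonal when the network is sufficiently robust.

The difficult step is to show that a nonconvex maximization over signals has the same value as an SDP. In [1], multipliers come from the lossless S-procedure for several integral constraints [2], [3], and a storage matrix comes from dissipativity theory [4]. The diagonal matrix comes from the KYP lemma for positive systems [5]. The follow-up [6], on a related attack model, states the SDP as an upper bound and again uses [5] to obtain equality under a robustness condition.

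A more elementary line of work applies conic duality to covariance matrices [7]–[10]. Gattami and Bamieh [8] obtain a worst-case disturbance as a state feedback built from such a matrix. You, Gattami and Doyle [9] describe the closure of the set of all Gramians of a discrete-time system, and ask for a simpler proof of that key lemma. Vladu, Megretski and Rantzer [10] derive the KYP lemma for a controllable system and one quadratic form. They use separation and a rank-one decomposition of matrix-valued trajectories.

For the allocation problem, much less is needed. A separating hyperplane supplies a feedback whose flow preserves a covariance matrix. The adversary plays the inputs of $N$ trajectories of this flow one after another, where $N$ is the number of nodes. The trajectories need not be joined, because the stable network forgets the mismatches. Our contributions are the following:

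- We prove [1, Theorem 1] with sign-free symmetric matrix variables, for all networks and parameters allowed there. The only tool beyond linear algebra and linear differential equations is the separation of convex sets in finite dimension. Controllability, frequency-domain arguments and the existence of optimal multipliers are not needed.
- We show that the theorem is false with the printed sign constraint.
- We prove [1, Theorem 2] and its corollaries under a weaker hypothesis, using a closed-form solution. Under that hypothesis, monitors do not reduce the worst-case disruption.

The ingredients have precedents. Separation and covariance matrices are used as in [7]–[10], the feedback is in the spirit of [8], and shifting signals apart in time is the idea behind [2]. Identity (7) below is the constant case of the decomposition in [10]. Forming a diagonal Lyapunov matrix from the ratio of two positive vectors is classical; see [11].

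Section II sets up the problem, and Sections III and IV treat the two theorems. Section V gives the counterexample, and Section VI concludes.

**Notation:** $\mathbb S^N$ is the set of real symmetric $N\times N$ matrices, and $\preceq$ is the semidefinite order. Vector inequalities are entrywise. We write $e_i$ for a unit vector, $\mathbf 1$ for an all-one vector, $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$ for the norm of $\mathcal L_2[0,\infty)$.

## II. Problem Formulation

This section recalls the model of [1] and states the two problems.

### A. The network under attack

Take a strongly connected digraph on $\mathcal V=\{1,\dots,N\}$ with nonnegative adjacency matrix $A$ and self-loop gains $\theta_i>0$. Let $L=\operatorname{diag}(\theta)+\operatorname{diag}(A\mathbf 1)-A$. For a nonempty attack set $\mathcal A\subseteq\mathcal V$, let $B=B_{\mathcal A}$ have the columns $e_a$, $a\in\mathcal A$. An attack $\zeta\in\mathcal L_2$ produces the state

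$$\dot x=-Lx+B\zeta,\qquad x(0)=0. \tag{1}$$

For $c>\max_i L_{ii}$, the matrix $D=cI-L$ is nonnegative with row sums $c-\theta_i<c$. Hence $e^{-Lt}=e^{-ct}e^{Dt}$ decays exponentially. Also, $L^{-1}=\sum_{k\ge0}c^{-k-1}D^k$ is entrywise positive by strong connectivity.

By the decay, $\|x\|$ is at most a constant times $\|\zeta\|$. Since $x,\dot x\in\mathcal L_2$, the terminal condition $x(\infty)=0$ of [1] holds automatically.

### B. Adversary model

Fix a positive diagonal matrix $W=\operatorname{diag}(w_i)$, thresholds $\delta_i>0$ and an energy bound $E>0$. For a monitor set $\mathcal M\subseteq\mathcal V$, call an attack *admissible* if

$$\|x_m\|^2\le\delta_m\quad(m\in\mathcal M),\qquad \|\zeta_j\|^2\le E\quad(1\le j\le|\mathcal A|).$$

The horizon is infinite, as in the energy bound and the terminal condition of [1, (10), (17)]. The worst-case disruptions are

$$V(\mathcal M,\mathcal A)=\sup_{\zeta\text{ admissible}}\|Wx\|^2,\qquad Q(\mathcal M\,|\,\alpha)=\max_{|\mathcal A|=\alpha}V(\mathcal M,\mathcal A). \tag{2}$$

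Put $V_\infty(\mathcal A)=V(\emptyset,\mathcal A)$. Then $0\le V(\mathcal M,\mathcal A)\le V_\infty(\mathcal A)<\infty$.

### C. Defender model

The adversary attacks $\alpha_k$ nodes with probability $\phi_k$, for $k=1,\dots,n_a$. A sensor at node $i$ costs $\kappa_i>0$. Among the sets with $|\mathcal M|\le\beta$, the defender minimizes

$$R(\mathcal M)=\sum_{m\in\mathcal M}\kappa_m+\sum_k\phi_k\,Q(\mathcal M\,|\,\alpha_k). \tag{3}$$

### D. The two problems

**Problem 1 (Exactness).** Show that a mixed-integer SDP finds the minimizers of (3).

**Problem 2 (Scalability).** Show that positive diagonal matrix variables suffice under the condition [1, (31)], namely

$$W^2\succeq\Big[\min_{m\in\mathcal M}\delta_m\Big]^{-1}V_\infty(\mathcal A)\,I. \tag{4}$$

## III. Optimal Security Allocation

We first compute (2) for fixed $\mathcal M$ and $\mathcal A$, and then let the two sets vary.

### A. Computing the worst-case disruption

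Define

$$\Lambda_{\mathcal A}(\omega,\psi,P)=\begin{bmatrix}-L^\top P-PL+W^2-\operatorname{diag}(\omega)&PB\\ B^\top P&-\operatorname{diag}(\psi)\end{bmatrix}. \tag{5}$$

Its quadratic form at $(x,\zeta)$ is

$$2x^\top P(-Lx+B\zeta)+|Wx|^2-\sum_i\omega_ix_i^2-\sum_j\psi_j\zeta_j^2. \tag{6}$$

A *multiplier* is a pair of vectors $\omega\ge0$ and $\psi>0$ with $\omega_i=0$ for $i\notin\mathcal M$. Its *cost* is $\delta^\top\omega+E\,\mathbf 1^\top\psi$. A *certificate* for $(\mathcal M,\mathcal A)$ is a multiplier together with a matrix $P\in\mathbb S^N$ such that $\Lambda_{\mathcal A}(\omega,\psi,P)\preceq0$.

The first lemma constructs the attack used in both theorems.

**Lemma 1 (Time-shared attack).** Let $X\succeq0$ and $K\in\mathbb R^{|\mathcal A|\times N}$, and put $F=-L+BK$. Suppose that

$$FX+XF^\top=0,\qquad X_{mm}\le\delta_m\ \ (m\in\mathcal M),\qquad (KXK^\top)_{jj}\le E\ \ (\text{all } j).$$

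Then $V(\mathcal M,\mathcal A)\ge\operatorname{tr}(W^2X)$. ◁

*Proof.* Write $X=\sum_{k=0}^{N-1}r_kr_k^\top$. The matrix $e^{Ft}Xe^{F^\top t}$ has derivative zero, so

$$\sum_k(e^{Ft}r_k)(e^{Ft}r_k)^\top=X\qquad\text{for all }t. \tag{7}$$

In particular, $|e^{Ft}r_k|^2\le\operatorname{tr}X$. For $T>0$, define

$$\bar x(kT+t)=T^{-1/2}e^{Ft}r_k\qquad(0\le t<T,\ \ 0\le k<N),$$

and set $\bar x=0$ outside $[0,NT)$. Take the attack $\zeta=K\bar x$. By (7), $\int\bar x\bar x^\top=X$ and $\int\zeta\zeta^\top=KXK^\top$.

The signal $\bar x$ obeys the differential equation in (1), except for jumps $d_0,\dots,d_N$ at the times $0,T,\dots,NT$. These satisfy $|d_k|\le2\sqrt{\operatorname{tr}X/T}$. The true state $x$ therefore differs from $\bar x$ by $N+1$ free responses:

$$\bar x(t)-x(t)=\sum_{k:\,kT\le t}e^{-L(t-kT)}d_k .$$

Exponential decay gives $\|\bar x-x\|=O(T^{-1/2})$, so $\|x_i\|^2\to X_{ii}$ for every $i$ as $T\to\infty$. For fixed $0<\eta<1$, the attack $\eta\zeta$ is thus admissible for large $T$, and its disruption tends to $\eta^2\operatorname{tr}(W^2X)$. Let $\eta\to1$. ∎

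**Lemma 2 (Exact certificates).** Every certificate costs at least $V(\mathcal M,\mathcal A)$. For every $q>V(\mathcal M,\mathcal A)$, some certificate costs at most $q$. ◁

*Proof.* For a certificate, (6) is nonpositive. Integrate it along an admissible attack. The first term is the derivative of $x^\top Px$ and integrates to zero. Hence $\|Wx\|^2\le\delta^\top\omega+E\,\mathbf 1^\top\psi$, which is the first claim.

Now let $q>0$ and suppose that no certificate costs at most $q$. We show that $V(\mathcal M,\mathcal A)\ge q$.

Consider the matrices (5) with $P\in\mathbb S^N$ and multipliers of cost at most $q$. They form a nonempty convex set disjoint from the negative semidefinite cone. A separating hyperplane gives a nonzero matrix

$$Z=\begin{bmatrix}X&Y^\top\\Y&U\end{bmatrix}\succeq0$$

with $\operatorname{tr}(Z\Lambda_{\mathcal A})\ge0$ on that set. Since $Z\succeq0$, we have $\ker X\subseteq\ker Y$. So $Y=KX$ for some $K$, and

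$$U-KXK^\top=[-K\ \ I]\,Z\,[-K\ \ I]^\top\succeq0 .$$

With $F=-L+BK$, the separation inequality reads

$$\operatorname{tr}\big(P(FX+XF^\top)\big)+\operatorname{tr}(W^2X)\ \ge\ \sum_{m\in\mathcal M}\omega_mX_{mm}+\sum_j\psi_jU_{jj}.$$

As $P$ is arbitrary, $FX+XF^\top=0$. Concentrating the cost $q$ on one entry of the multiplier gives, in the limit,

$$\operatorname{tr}(W^2X)\ge q\rho,$$

where $\rho$ is the largest of the ratios $X_{mm}/\delta_m$ $(m\in\mathcal M)$ and $U_{jj}/E$.

If $\rho=0$, then $U=0$ and hence $Y=0$. This gives $LX+XL^\top=0$, so $X=e^{-Lt}Xe^{-L^\top t}\to0$, contradicting $Z\ne0$. We may therefore scale $Z$ so that $\rho=1$. Lemma 1 now gives $V(\mathcal M,\mathcal A)\ge\operatorname{tr}(W^2X)\ge q$. ∎

### B. Solution to Problem 1

As in [1], let $\hat V_\infty=[\min_i\delta_i]^{-1}\max_k\max_{|\mathcal A|=\alpha_k}V_\infty(\mathcal A)$, and represent $\mathcal M$ by its indicator vector $z$.

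**Theorem 1 (Optimal security allocation).** In the setting of Section II, consider the program

$$\begin{aligned}
\min_{z\in\{0,1\}^N,\ \mathbf 1^\top z\le\beta}\ \ \inf_{\{Q_k\},\,\{\omega_{\mathcal A},\psi_{\mathcal A},P_{\mathcal A}\}}\quad&\kappa^\top z+\sum_k\phi_kQ_k\\
\text{s.t.}\quad&Q_k>0,\quad\psi_{\mathcal A}>0,\quad P_{\mathcal A}\in\mathbb S^N,\\
&0\le\omega_{\mathcal A}\le\hat V_\infty z,\\
&\delta^\top\omega_{\mathcal A}+E\,\mathbf 1^\top\psi_{\mathcal A}\le Q_k,\\
&\Lambda_{\mathcal A}(\omega_{\mathcal A},\psi_{\mathcal A},P_{\mathcal A})\preceq0,
\end{aligned} \tag{8}$$

where the constraints range over all $k$ and all $\mathcal A$ with $|\mathcal A|=\alpha_k$. For every $z$, the inner infimum equals $R(\mathcal M)$. Hence the value of (8) is the optimal defense cost, which is finite, and the minimizers $z^\star$ are exactly the optimal monitor sets. ◁

The proof is in Appendix A.1.

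**Remark 1 (The sign of $P$).** Program (8) is [1, (29)] without the constraint $P_{\mathcal A}\succeq0$. With that constraint, the program gives an upper bound, but Section V shows that its value and its minimizer can both be wrong. For the output-to-output gain, it is known that a zero terminal state corresponds to sign-free storage and removes the influence of unstable zeros; see [12] and [13, Sec. 3.4.2].

**Remark 2 (Infima).** The continuous variables are subject to strict inequalities, so their optimum need not be attained. We read the corresponding minima in [1] as infima. Whenever (8) has an optimal solution, its $z$ is optimal for the defender.

## IV. Scalable Security Allocation

For Problem 2, no separation is needed. Both the attack and the certificate come from the two positive vectors

$$v=L^{-1}B\mathbf 1,\qquad u=L^{-\top}W^2v .$$

The vector $v$ is the steady state under a constant unit attack on every node of $\mathcal A$.

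**Theorem 2 (Scalable assessment).** In the setting of Section II, $V_\infty(\mathcal A)=E|Wv|^2$. Suppose further that

$$Ev_m^2\le\delta_m\qquad\text{for all }m\in\mathcal M, \tag{9}$$

which holds whenever (4) does. Then $V(\mathcal M,\mathcal A)=E|Wv|^2$, and a certificate of exactly this cost is

$$\omega=0,\qquad\psi=B^\top u,\qquad P=\operatorname{diag}(u_i/v_i)\succ0. \tag{10}$$

Under (9), $V(\mathcal M,\mathcal A)$ is therefore the infimum of the cost over certificates with positive definite diagonal $P$. This remains true if $\omega_m>0$ is required for $m\in\mathcal M$, as in [1, (26)]. ◁

The proof is in Appendix A.2. Maximizing over attack sets gives [1, Corollary 1]. The next statement contains [1, Corollary 2].

**Corollary 1 (Scalable allocation).** Suppose that (9) holds whenever $|\mathcal M|\le\beta$ and $|\mathcal A|\in\{\alpha_1,\dots,\alpha_{n_a}\}$. Then Theorem 1 remains true with all $P_{\mathcal A}$ positive definite and diagonal, and hence also with $P_{\mathcal A}\succeq0$. The unique optimal monitor set is empty. ◁

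*Proof.* Restricting $P_{\mathcal A}$ cannot lower the inner infimum in (8). The certificates (10) are feasible for every $z$, and with $Q_k=Q(\mathcal M\,|\,\alpha_k)$ they attain $R(\mathcal M)$. By Theorem 2, $R(\mathcal M)=R(\emptyset)+\sum_{m\in\mathcal M}\kappa_m$. ∎

**Remark 3 (Local control design).** Let $\theta_{\min}=\min_i\theta_i$. From $L\mathbf 1=\theta\ge\theta_{\min}B\mathbf 1$ we get $v\le\mathbf 1/\theta_{\min}$, so $V_\infty(\mathcal A)\le E\operatorname{tr}(W^2)/\theta_{\min}^2$. Large self-loop gains therefore enforce (4), which is [1, Lemma 6].

## V. A Numerical Counterexample

This section shows that Theorem 1 fails if $P_{\mathcal A}\succeq0$ is added to (8). The proofs of the theorems do not depend on it.

Take $W=I$, $E=1$, $\beta=1$, a single attack type $\alpha_1=1$, and

$$L=\begin{bmatrix}2&0&0&0&-1\\-1&2&0&0&-\tfrac12\\0&-1&2&0&0\\0&0&-1&2&0\\-\tfrac1{216}&0&0&-1&2\end{bmatrix}.$$

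The digraph is strongly connected, and the row sums $\theta_i$ are positive. The thresholds and sensor costs are chosen below.

### A. The true disruption with a monitor at node 5

Let $g_a(s)=(sI+L)^{-1}e_a$ and $\lambda=s+2$. By Cramer's rule,

$$e_5^\top(sI+L)^{-1}=\frac{\big[\,1+\lambda^3/216,\ \ \lambda,\ \ \lambda^2,\ \ \lambda^3,\ \ \lambda^4\,\big]}{\det(sI+L)} .$$

The numerators vanish only at $s=-8$, $s=-2$ and $s=1\pm3\sqrt3\,\mathrm i$. Thus no $e_5^\top g_a$ vanishes on the imaginary axis. Since $g_a(\mathrm i\nu)\to0$ as $|\nu|\to\infty$, compactness gives a constant $C>0$ with

$$|g_a(\mathrm i\nu)|^2\le\tfrac1{100}+C\,|e_5^\top g_a(\mathrm i\nu)|^2\qquad\text{for all }a\text{ and all }\nu\in\mathbb R .$$

By Parseval's identity, every single-node attack satisfies $\|x\|^2\le\|\zeta\|^2/100+C\|x_5\|^2$. Choose all thresholds equal to $1/(100C)$. Then

$$Q(\{5\}\,|\,1)\le\tfrac1{50}. \tag{11}$$

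### B. Certificates with $P\succeq0$

Let $s=1+3\sqrt3\,\mathrm i$, so that $|\lambda|=6$ and $\lambda^3=-216$. The vector $h=(1,\lambda^{-1},\lambda^{-2},\lambda^{-3},0)^\top$ satisfies $-Lh+\lambda e_1=sh$.

Take a certificate for $(\{5\},\{1\})$, and evaluate the Hermitian form of (5) at $(h,\lambda)$. Since $h_5=0$ and $\operatorname{Re}s=1$, we obtain

$$2h^*Ph+|h|^2-36\psi\le0 .$$

If $P\succeq0$, then $\psi\ge1/36$, so the certificate costs at least $1/36$.

### C. The two allocations differ

Let $Q_0=Q(\emptyset\,|\,1)$. Row $a$ of $Lv=e_a$ gives $v_a\ge1/2$, so $Q_0\ge1/4$ by Theorem 2. Choose $\kappa_5=Q_0-1/40>0$ and $\kappa_i=2Q_0$ for $i\le4$. The certificates (10), the bound (11) and Section V-B give the following values.

| Monitor set | True cost $R(\mathcal M)$ | Inner infimum of (8) with $P_{\mathcal A}\succeq0$ |
|---|---|---|
| $\emptyset$ | $Q_0$ | $Q_0$, attained |
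| $\{5\}$ | $\le Q_0-\frac1{40}+\frac1{50}<Q_0$ | $\ge Q_0-\frac1{40}+\frac1{36}>Q_0$ |
| $\{i\}$, $i\le4$ | $\ge2Q_0$ | $\ge2Q_0$ |

The unique optimal monitor set is $\{5\}$, whereas the program printed in [1] returns $z^\star=0$.

## VI. Conclusion

For the infinite-horizon model of [1], one separating hyperplane and one time-shared attack prove that the allocation program is exact when its matrix variables have no sign constraint. The counterexample shows that this correction is necessary. Under the robustness condition of [1], and more generally under (9), two linear solves give the worst-case disruption and an optimal diagonal certificate.

## Appendix

### A.1. Proof of Theorem 1

Fix $z$ and its set $\mathcal M$. At a feasible point of (8), the bound $\omega_{\mathcal A}\le\hat V_\infty z$ makes $\omega_{\mathcal A}$ vanish outside $\mathcal M$. Each triple is thus a certificate, and Lemma 2 gives $Q_k\ge Q(\mathcal M\,|\,\alpha_k)$. The objective is therefore at least $R(\mathcal M)$.

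Conversely, let $\varepsilon>0$. For each $\mathcal A$, use Lemma 2 as follows.

- If $V(\mathcal M,\mathcal A)<V_\infty(\mathcal A)$, take a certificate for $(\mathcal M,\mathcal A)$ of cost at most $\min\{V(\mathcal M,\mathcal A)+\varepsilon,\,V_\infty(\mathcal A)\}$. Then $\omega_m\le V_\infty(\mathcal A)/\delta_m\le\hat V_\infty$ for $m\in\mathcal M$.
- If $V(\mathcal M,\mathcal A)=V_\infty(\mathcal A)$, take a certificate for $(\emptyset,\mathcal A)$ of cost at most $V(\mathcal M,\mathcal A)+\varepsilon$. Then $\omega=0$.

With $Q_k=Q(\mathcal M\,|\,\alpha_k)+\varepsilon$, these certificates form a feasible point with objective $R(\mathcal M)+\varepsilon$. ∎

### A.2. Proof of Theorem 2

*Upper bound.* For the choice (10), the symmetric matrix $\Lambda=\Lambda_{\mathcal A}(0,\psi,P)$ has nonnegative off-diagonal entries. Let $\xi=(v,\mathbf 1)>0$. Since $Pv=u$, $Lv=B\mathbf 1$ and $L^\top u=W^2v$,

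$$\Lambda\xi=\begin{bmatrix}-L^\top u-PB\mathbf 1+W^2v+PB\mathbf 1\\ B^\top u-\psi\end{bmatrix}=0 .$$

Expanding the squares and using $\Lambda\xi=0$ shows that, for every $y$,

$$y^\top\Lambda y=-\sum_{i<j}\Lambda_{ij}\,\xi_i\xi_j\Big(\frac{y_i}{\xi_i}-\frac{y_j}{\xi_j}\Big)^2\le0 .$$

So (10) is a certificate, with cost $E\,\mathbf 1^\top B^\top u=E\,v^\top L^\top u=E|Wv|^2$. The first claim of Lemma 2 gives $V(\mathcal M,\mathcal A)\le E|Wv|^2$.

*Lower bound.* Take $X=Evv^\top$ and $K=\mathbf 1v^\top/|v|^2$. Then $Fv=-Lv+B\mathbf 1=0$ and $KXK^\top=E\,\mathbf 1\mathbf 1^\top$. Under (9), Lemma 1 gives $V(\mathcal M,\mathcal A)\ge E|Wv|^2$.

*Remaining claims.* Condition (9) is void for $\mathcal M=\emptyset$, so $V_\infty(\mathcal A)=E|Wv|^2$ always holds. Under (4), every $m\in\mathcal M$ then satisfies

$$Ew_m^2v_m^2\le V_\infty(\mathcal A)\le w_m^2\delta_m,$$

which is (9). Finally, raising $\omega_m$ from $0$ to $\varepsilon$ for $m\in\mathcal M$ preserves $\Lambda\preceq0$ and adds only $\varepsilon\sum_{m\in\mathcal M}\delta_m$ to the cost. Requiring $\omega_m>0$ therefore leaves the infimum unchanged. ∎
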